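\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{conjecture}[theorem]{Conjecture}

\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\par\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:} }{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{On Learning Quantum Sources with Few States}
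\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of learning the first $n$ output bits of a $k$-state
{\em quantum generator} to within KL-divergence $\varepsilon$. Juba proved that
polynomially many samples suffice, and that the problem is as hard as learning
noisy parities when $k$ is linear in $n$. We show that the sample complexity is
$\Theta(k^2\log n/\varepsilon)$ for $k$ above an absolute constant, $n$ at
least polylogarithmic in $k$, and small $\varepsilon\geq n^{-O(1)}$. We then
show that $O(s)$ states can hide a noisy parity of $s$ variables, regardless of
how many variables they are chosen from. So, if sparse noisy parities are hard,
polynomial-time learning is possible when the number of states is bounded and
impossible when it tends to infinity, however slowly. For statistical query
algorithms we obtain an $n^{\Omega(k)}$ lower bound with no assumption.
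\end{abstract}

\section{Introduction}
A {\em Quantum Generator}, in the sense of Wiesner and Crutchfield~\cite{wc08},
is a $k$-dimensional quantum system that alternates a fixed unitary with a fixed
measurement. Juba~\cite{juba} asked whether the distribution of its first $n$
outcomes can be learned from samples, and proved two theorems for binary
outcomes. Adapting an argument of Abe and Warmuth~\cite{aw92}, he showed that a
number of samples polynomial in $n$ and $k$ is enough. Adapting constructions
for classical sources~\cite{kmrrss94,mr06}, he showed that a generator with
$4(n+1)$ states can output noisy examples of any parity on $n$ bits. That
generator uses four states for each variable. The theorem therefore leaves open
the case of a small system observed for a long time, for which one might hope for
a running time such as $2^{\poly(k)}\poly(n,1/\varepsilon)$.

In this work we sharpen both theorems. In Section~\ref{PAC-learn} we determine
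the sample complexity up to a constant factor: it is
$\Theta(k^2\log n/\varepsilon)$, and in particular only logarithmic in $n$. In
Section~\ref{hardlearn} we reduce the learning of noisy parities of $s$ out of
$N$ variables to the learning of generators with $48(s+1)$ states and $3N/2$
output bits. Under the usual assumption about sparse parities
(Conjecture~\ref{sparse}), this excludes the running time
$F(k)\poly(n,1/\varepsilon)$ for every function $F$, and gives hardness for
every $k=\omega(1)$. The threshold is optimal, because the problem takes
polynomial time for each fixed $k$.

The closest lower bounds we know concern prediction in classical hidden Markov
models, and are due to Sharan et al.~\cite{sklv18} and Han, Jiang and
Wu~\cite{hjw24}. For a sequence of length $n$, the latter authors obtain
conditional hardness with either $\log^{1+\alpha}n$ states and a binary
alphabet, or constantly many states and $n^\alpha$ symbols. They also determine
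the risk of predicting the next symbol of a single classical sequence, which is
a different statistical problem from ours. On the positive side, Fanizza et
al.~\cite{fglrw} learn finitely correlated states, which include quantum
sources, from $O(n^2)$ samples by a spectral method whose guarantee depends on
certain singular values. Wang~\cite{wang26} proves tight bounds for adaptive
experiments on time-dependent quantum processes of fixed dimension, in which a
logarithm arises from the digits of unknown phases. Our learner only observes,
and our process does not change with time.

\section{Preliminaries}
We fix the model and the notions of learning, and record two devices that both
of our constructions use. Logarithms are natural unless marked, and
$[N]=\{1,\ldots,N\}$.

\subsection{The Quantum Generator model}
\begin{definition}[Quantum Generator~\cite{wc08}]
A binary {\em $k$-state Quantum Generator} consists of a unit vector
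$\ket{\psi}\in\bbC^k$, a unitary $U$, and complementary coordinate projections
$M_{+1},M_{-1}$. Its {\em $n$-symbol distribution} is
$P(z)=\|M_{z_n}U\cdots M_{z_1}U\ket{\psi}\|^2$ for $z\in\{\pm1\}^n$.
\end{definition}
Unreachable states can always be added, so the class grows with $k$. By an
{\em observable} we mean a Hermitian matrix with square $I$; the Pauli
observables are written $X$ and $Z$. A clock lets a generator cycle through
several measurements.

\begin{lemma}\label{clock}
Let $U_1,\ldots,U_q$ be unitaries and $O_1,\ldots,O_q$ observables on $\bbC^D$.
Start in a pure state and repeat the following {\em round}: for $c=1,\ldots,q$,
apply $U_c$ and measure $O_c$. The outcomes are distributed as the output of a
$qD$-state Quantum Generator.
\end{lemma}
\begin{proof}
With clock values modulo $q$, take $U=\sum_c\ket{c}\bra{c-1}\otimes U_c$ and
start the clock at $0$. Measure $\sum_c\ket{c}\bra{c}\otimes O_c$, using an
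orthonormal eigenbasis of this observable as coordinates.
\end{proof}

A {\em switch of rate $p$} is a qubit that starts in $\ket0$. The first step of
each round rotates it through the angle $\arcsin\sqrt p$ and measures $Z$ on it.
The round is {\em off} if the resulting state is $\ket0$ and {\em on} otherwise.
The remaining steps use this qubit only as a control that selects their
unitaries and observables. Thus the switch changes position independently with
probability $p$ in each round, whatever the rest of the system does.

\subsection{Models of learning}
Like Juba, we work with the evaluator model of Kearns et al.~\cite{kmrrss94}.
\begin{definition}[Learning under the KL-divergence]
A {\em learner} for $k$-state Quantum Generators receives
$n,k,\varepsilon,\delta$ and independent samples from the $n$-symbol
distribution $P$ of an unknown such generator. With probability at least
$1-\delta$, it must output a circuit computing the probability mass function of
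a distribution $E$ with $KL(P\|E)<\varepsilon$.
\end{definition}
When $\delta$ is not mentioned, it is $1/3$. Our unconditional lower bound on
computation uses the following restriction.
\begin{definition}[Statistical queries~\cite{kearns98}]
A {\em statistical query learner of tolerance $\nu$} has the same goal but
receives no samples. It adaptively chooses functions
$\phi:\{\pm1\}^n\to[-1,1]$, and for each one is told an arbitrary number within
$\nu$ of $\bE_P\phi$.
\end{definition}

\section{The sample complexity of improper PAC-learning}\label{PAC-learn}
Juba's learner selects an element of a net of generators, and its analysis
applies Hoeffding's inequality to log-likelihoods whose range grows with $n$. We
use a smaller net, of size $(n/\varepsilon)^{O(k^2)}$, and combine its elements
by the progressive mixture of Yang and Barron~\cite{yb99}, which pays only for
the logarithm of this size.

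The main work is to show that nothing more can be saved. We hide a unitary $W$
of dimension $\Omega(k)$ among a few known gates. The generator applies these
gates at random, announcing its choices, and only rarely measures the register
on which they act. A sample then carries just $O(\varepsilon)$ information about
$W$. Yet a long random circuit magnifies an error of $n^{-1/8}$ in $W$ to a
constant error in the outcome distribution, so the learner has to acquire
$\Omega(k^2\log n)$ bits. We compare two candidates for $W$ through the spectral
gap of a coupled random walk, as Giapitzakis et al.~\cite{gfnl25} did for
permutation automata. The outcome is:

\begin{theorem}\label{samples}
(a) For $\varepsilon,\delta\leq1/3$, the $k$-state Quantum Generators are
learnable from
\[
O\left(\frac{k^2}{\varepsilon}\log\frac n\varepsilon\,\log\frac1\delta\right)
\]
samples. For $\delta=1/3$, the learner runs in time $(nk/\varepsilon)^{O(k^2)}$.

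(b) There is a constant $C$ such that if $k\geq256$, $n\geq(\log k)^C$ and
$\varepsilon\leq1/C$, then every learner needs $\Omega(k^2\log n/\varepsilon)$
samples.
\end{theorem}
For $\delta=1/3$, the bounds match throughout the range of (b) as long as
$\varepsilon\geq n^{-O(1)}$. The evaluator in (a) sums over the net, so unlike
Juba's it need not have size polynomial in $k$. Part (b) applies to evaluators
of any size. Appendix~\ref{PAC-proof} contains the proof.

\section{Computational hardness with few states}\label{hardlearn}
We next ask whether the exponent of $n$ in the running time must grow with $k$.
A {\em noisy example} of a set $S\subseteq[N]$ is a uniform $a\in\{\pm1\}^N$
together with the label $\prod_{u\in S}a_u$, negated independently with
probability $\eta$. To {\em learn $s$-parities} is to recover any $S$ of size
$s$ from such examples with probability $2/3$.

\begin{conjecture}[Sparse Noisy Parity Learning]\label{sparse}
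For some constant $\eta\in(0,1/2)$ and every $C$, there is an $s$ such that
$s$-parities cannot be learned in time $O(N^C)$. In the {\em strong form}, there
is a $c>0$ such that for all large $s$ they cannot be learned in time
$O(N^{cs})$.
\end{conjecture}
The algorithms we know of, such as Valiant's~\cite{valiant15}, improve on
exhaustive search only by a constant factor in the exponent. We do not know that
Conjecture~\ref{sparse} follows from the assumption on unrestricted parities
used in~\cite{juba}. Some change of assumption is to be expected: by
Theorem~\ref{samples}(a), a polynomial-time reduction from unrestricted noisy
parities to generators with even polylogarithmically many states would learn
those parities in quasi-polynomial time.

A generator with few states has no counter with which to locate the relevant
variables. Ours stores each relevant index as a {\em frequency}. It contains a
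ladder of $s+1$ levels whose $s$ energy gaps are the secret indices, and it
drives the ladder weakly with the random bits that it outputs. Each transition
responds to the Fourier coefficient of these bits at its own frequency. Every
path up the ladder uses all $s$ transitions, so the amplitude for reaching the
top behaves like a parity of $s$ hidden Fourier coefficients.

Two difficulties remain. First, a unitary system cannot halt after reporting
this amplitude, and two readings close together in time could expose individual
frequencies. We read the amplitude through an extra qubit, which the first
reading leaves in a state that makes all later readings uniformly random.
Second, the resemblance to a parity is only approximate, and a learner may take
enough samples to notice an error of inverse polynomial size. We therefore
simulate the higher-order terms of the amplitude as well. This gives the
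following unconditional reduction.

\begin{theorem}\label{reduction}
Let $s\geq1$, let $N\geq4s$ be a multiple of $8$, and let $0<\rho\leq1$. Put
\[
n=3N/2,\qquad k=48(s+1),\qquad
\varepsilon=\tfrac1{32}\rho^2\bigl(100s\lceil\log_2N\rceil\bigr)^{-20s}.
\]
From a learner that takes time $t$ for these parameters, we obtain an algorithm
that learns $s$-parities on $N$ variables, at any unknown noise rate with
$1-2\eta\geq\rho$, in time $t\cdot(N/\rho)^{O(1)}(s\log N)^{O(s)}$. The implied
constants are absolute.
\end{theorem}

One consequence concerns $s$-juntas, the Boolean functions of $s$ unknown
variables. Feldman et al.~\cite{fgkp09} proved that learning noisy parities of
at most $s$ variables in time $T(N,s,\frac1{1-2\eta})$ yields an algorithm for
$s$-juntas under the uniform distribution that takes time
$2^{O(s)}\poly(N)\,T(N,s,2^{s-1})$. We may apply Theorem~\ref{reduction} to each
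size up to $s$ and test the answers on fresh examples. Since $(\log N)^{O(s)}/N$
is bounded by a function of $s$, a learner for generators with running time
$F(k)\poly(n,1/\varepsilon)$ would learn juntas in time $F'(s)\poly(N)$ for some
$F'$. Our main conclusion is:

\begin{theorem}\label{comp-hard}
(a) Under Conjecture~\ref{sparse}, no learner for Quantum Generators runs in
time $F(k)\,n^C\varepsilon^{-F(k)}$, for any function $F$ and constant $C$.
Moreover, for every function $k(n)\to\infty$, the $n$-symbol distributions of
$k(n)$-state generators cannot be learned in time $\poly(n,1/\varepsilon)$.

(b) Under the strong form, for every sufficiently large fixed $k$, learning
requires time $n^{\Omega(k)}$, already for some
$\varepsilon=(k\log n)^{-O(k)}$.

(c) With no assumption, for fixed $s$, large $N$, and the parameters of
Theorem~\ref{reduction} with $\rho=1$, a statistical query learner of tolerance
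$N^{-s/4}$ needs at least $N^{s/2}/7=n^{\Omega(k)}$ queries.
\end{theorem}
Appendix~\ref{hardness-proof} proves both theorems. They use independent
restarts and an accuracy that shrinks with $n$; we make no claim about a single
long sample or constant $\varepsilon$. We also leave open the gap between the
exponents $\Omega(k)$ and $O(k^2)$.

\appendix

\section{Proof of the sample complexity bounds}\label{PAC-proof}

We begin with the net.
\begin{claim}\label{net}
In time $(nk/\varepsilon)^{O(k^2)}$ one can construct evaluators for a set
$\calN$ of strictly positive distributions, with
$\log|\calN|=O(k^2\log(n/\varepsilon))$, such that the $n$-symbol distribution
$P$ of any $k$-state generator has $KL(P\|Q)\leq\varepsilon/100$ for some
$Q\in\calN$.
\end{claim}
\begin{proof}
Let $\beta$ be a small rational. Every unitary equals
$\bigl((I+iH)(I-iH)^{-1}\bigr)^2$ for a Hermitian $H$ with $\|H\|\leq1$. By the
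resolvent identity, this expression is $4$-Lipschitz in operator norm on
Hermitian matrices. Letting $H$ range over a rational grid of mesh $\beta/(16k)$
thus gives a $\beta/2$-net of unitaries with rational entries. A maximal
$\beta/2$-separated subset is a $\beta$-net, and by comparison of volumes it has
at most $(5/\beta)^{2k^2}$ elements.

Consider the generators whose unitary is in this net, whose start state is the
first column of an element of the net, and whose measurement is any of the $2^k$
possibilities. For each one, with distribution $P'$, put
$Q=(1-\beta)P'+\beta2^{-n}$ in $\calN$.

The distribution $P$ arises from $n$ applications of the isometry
$v\mapsto\sum_\sigma\ket\sigma\otimes M_\sigma Uv$, followed by a measurement.
Changing $U$ and $\ket\psi$ by at most $\beta$ changes the final vector by at
most $(n+1)\beta$. Hence some $Q\in\calN$ has $\|P-Q\|_1\leq2(n+2)\beta$. Using
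$Q\log(P/Q)\leq P-Q$,
\[
KL(P\|Q)\leq\sum_{z:P(z)>Q(z)}(P(z)-Q(z))\Bigl(1+\log\frac{P(z)}{Q(z)}\Bigr)
\leq(n+2)\beta\Bigl(1+n+\log\frac1\beta\Bigr).
\]
It suffices to let $\beta$ be a small constant times $(\varepsilon/n)^2$.
\end{proof}

\begin{proofof}{Theorem~\ref{samples}(a)}
Take $m=\lceil100\log|\calN|/\varepsilon\rceil$ samples. Let $Q_t$ be the
posterior mean after the first $t$ of them under the uniform prior on $\calN$,
and let $E=\frac1m\sum_{t=0}^{m-1}Q_t$. Convexity and the chain rule give
\[
\bE\,KL(P\|E)\leq\frac1m\sum_{t=0}^{m-1}\bE\,KL(P\|Q_t)
=\frac1mKL\Bigl(P^{\otimes m}\Big\|\frac1{|\calN|}\sum_{Q\in\calN}Q^{\otimes m}\Bigr)
\leq\frac{\log|\calN|}m+\frac\varepsilon{100}\leq\frac\varepsilon{50}.
\]
Call $E$ {\em good} if $KL(P\|E)\leq\varepsilon/5$. This has probability at
least $9/10$, which settles the case $\delta=1/3$, including the time bound.

For general $\delta$, compute independent estimates $E_1,\ldots,E_r$, where
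$r=O(\log(1/\delta))$ is odd and large enough that at least $3r/4$ are good with
probability $1-\delta$. Let $M$ be their pointwise median. The function
$\phi_z(q)=P(z)\log(P(z)/q)-P(z)+q$ is nonnegative and increases as $q$ moves
away from $P(z)$. So for each $z$ we have $\phi_z(E_i(z))\geq\phi_z(M(z))$ for
at least $r/2$ indices $i$, of which at least $r/4$ are good. With
$R=\sum_zM(z)$ and $\log R\leq R-1$, it follows that
\[
KL(P\|M/R)\leq\sum_z\phi_z(M(z))\leq\frac4r\sum_{i\text{ good}}KL(P\|E_i)
\leq\frac{4\varepsilon}5 .
\]
The learner outputs $M/R$.
\end{proofof}

\paragraph{Construction for the lower bound:}
Let $d=2^b\geq4$ be the largest power of two with $64d\leq k$, and set
\[
\lambda=20000\,\varepsilon\leq1,\qquad p=\lambda/n,\qquad \Delta=n^{-1/8},\qquad
t_0=\lceil\sqrt n\rceil .
\]
By our choice of $C$, we may assume that $n$ exceeds any fixed polynomial in $b$.

\begin{claim}\label{packing}
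There is a set $\calW$ of $d\times d$ unitaries with
$\log|\calW|=\Omega(k^2\log n)$ such that $|\tr W^*W'|\leq d(1-\Delta^2/2)$ for
distinct $W,W'\in\calW$.
\end{claim}
\begin{proof}
Let $h=d/2$. Among the real $h\times h$ matrices with $\|A\|\leq1/2$, take a
maximal set with pairwise Frobenius distances at least $\Delta\sqrt h$. A matrix
$G$ of independent standard Gaussians has $\bE\|G\|\leq2\sqrt h$~\cite{ds01}, so
$G/(8\sqrt h)$ has norm at most $1/2$ with probability at least $1/2$. The
density of $G$ is at most $(2\pi)^{-h^2/2}$, and a Frobenius ball of radius
$8\Delta h$ has volume at most $(128\pi e\Delta^2)^{h^2/2}$. So $G/(8\sqrt h)$
lies within $\Delta\sqrt h$ of a given matrix with probability at most
$(14\Delta)^{h^2}$, and our set has at least $\frac12(14\Delta)^{-h^2}$
elements. For each of them take the symmetric orthogonal matrix
\[
W=\begin{pmatrix}\sqrt{I-AA^\top}&A\\A^\top&-\sqrt{I-A^\top A}\end{pmatrix}.
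\]
Both square roots have eigenvalues at least $\sqrt3/2$, so
$\tr WW'\geq3h/2-h/2>0$. Also
$2d-2\tr WW'=\|W-W'\|_F^2\geq2\|A-A'\|_F^2\geq\Delta^2d$.
\end{proof}

For $W\in\calW$, define eight gates on a register of $b$ qubits. Let
$g_0=g_1=I$, let $g_2,g_3$ be the Hadamard and phase gates on the first qubit,
let $g_4,g_5$ be CNOT and SWAP on the first two, let $g_6$ shift the qubits
cyclically, and let $g_7=W$.

The generator consists of this register, three coin qubits and a switch of rate
$p$, all starting at zero. A round has four steps, the first belonging to the
switch. In an off round, each of the other steps applies a Hadamard gate to one
coin and measures it. Just before the last measurement, the coins control the
application of $g_c$, where $c$ is their value. In an on round, the second step
applies $g_6$ and measures $Z$ on the first qubit of the register, and the last
two steps measure $I$. By Lemma~\ref{clock} this uses $64d$ states. Let $P_W$ be
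its $n$-symbol distribution.

An off round therefore announces a uniform $c$ and applies $g_c$. Call a maximal
run of on rounds a {\em visit}. The first $b$ rounds of a visit measure the
register in the standard basis, and any further rounds repeat these outcomes
cyclically.

\paragraph{Mixing:}
We use two facts about the Clifford group on $b$ qubits. First, up to phase each
element is a product of $O(b^2)$ Hadamard, phase and CNOT gates~\cite{ag04}. It
is therefore a word of length at most $\Gamma=O(b^4)$ in $g_2,\ldots,g_6$ and
their inverses. Second, the group is a $3$-design~\cite{webb16,zhu17}: for
$r\leq3$ and every matrix $Y$, the average of $g^{\otimes r}Y(g^*)^{\otimes r}$
over Clifford $g$ equals its average over Haar-random $g$.

\begin{claim}\label{mixing}
Fix a pure state of the register, $t\geq t_0$, and distinct $W,W'\in\calW$.
Apply a uniformly random word of $t$ gates, and let $q$ be the distribution of a
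standard basis measurement of the result. Define $q'$ by the same word with $W'$
in place of $W$. Then $\bE\sum_uq_u^2\leq3/d$ and $\bE\|q-q'\|_1\geq1/14$.
\end{claim}
\begin{proof}
We consider two kinds of matrix space, with the Frobenius inner product.
\begin{enumerate}
\item[(i)] All matrices on $(\bbC^d)^{\otimes r}$, for $r=2$ or $3$. Here $\Pi_c$
is conjugation by $g_c^{\otimes r}$.
\item[(ii)] The span of the tensor products of two traceless $d\times d$
matrices. Here $\Pi_c$ is conjugation by $g_c\otimes g_c$ for $c\leq6$, and by
$W\otimes W'$ for $c=7$.
\end{enumerate}
In either case let $\calT=\frac18\sum_c\Pi_c$, and let $J$ be the average over
the Clifford group, which is the orthogonal projection onto its invariants. For
a unit vector $Y$ put $\mu=\max_c\|Y-\Pi_cY\|$. Telescoping along words gives
$\|Y-JY\|\leq\Gamma\mu$. Since $\Pi_0$ is the identity,
\begin{equation}\label{gap}
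\|\calT Y\|^2=1-\frac1{64}\sum_{c<c'}\|\Pi_cY-\Pi_{c'}Y\|^2\leq1-\frac{\mu^2}{64}.
\end{equation}

In case (i), the design property shows that every $\Pi_c$ fixes the range of $J$
pointwise, and hence preserves its orthogonal complement. On that complement,
$\mu\geq1/\Gamma$.

In case (ii), the design property shows that the range of $J$ is spanned by the
unit vector $Y_0=(F-I/d)/\sqrt{d^2-1}$, where $F$ exchanges the two tensor
factors. We have $\langle Y_0,\Pi_7Y_0\rangle=(|\tr W^*W'|^2-1)/(d^2-1)$, so
Claim~\ref{packing} gives $\|Y_0-\Pi_7Y_0\|\geq\Delta$. Every unit $Y$ then
satisfies
\[
\mu\geq\|Y-\Pi_7Y\|\geq\Delta\|JY\|-2\|Y-JY\|\geq\Delta-3\Gamma\mu,
\]
so $\mu\geq\Delta/(4\Gamma)$.

By (\ref{gap}), both $\|\calT^t-J\|$ in case (i) and $\|\calT^t\|$ in case (ii)
are at most $\exp(-t\Delta^2/(2048\Gamma^2))$. This is at most $d^{-5/2}/10$
because $t\Delta^2\geq n^{1/4}$. Let $\sigma$ be the density matrix of the
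initial state. Apply $\calT^t$ to $\sigma^{\otimes r}$ in case (i) and to
$(\sigma-I/d)^{\otimes2}$ in case (ii), and take the inner product with
$\sum_u(\ket u\bra u)^{\otimes r}$, which has norm $\sqrt d$ (with $r=2$ in case
(ii)). From the moments of a Haar-random state we find, up to errors of
$1/(10d^2)$ each,
\[
\bE\sum_uq_u^2=\frac2{d+1},\qquad
\bE\sum_uq_u^3=\frac6{(d+1)(d+2)},\qquad
\bE\sum_u\Bigl(q_u-\frac1d\Bigr)\Bigl(q'_u-\frac1d\Bigr)=0 .
\]
The first two estimates also hold for $q'$. As $d\geq4$, we get
$\bE\sum_uq_u^2\leq3/d$, $\bE\sum_u(q_u-q'_u)^2\geq1/d$ and
$\bE\sum_u|q_u-q_u'|^3\leq14/d^2$. By Cauchy--Schwarz,
$\bE\|q-q'\|_1\geq(1/d)^2/(14/d^2)=1/14$.
\end{proof}

\begin{proofof}{Theorem~\ref{samples}(b)}
We first show that an accurate evaluator determines $W$. Let $\calA$ be the
event that, for some $t_0\leq t\leq\lfloor n/4\rfloor-b$, the first $t$ rounds
are off and the next $b$ are on. Its probability is at least
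$(n/5)p(1-p)^{n/4}\geq\lambda/8$. Given $\calA$, the law of $t$ and of the coins
does not depend on $W$. So by Claim~\ref{mixing}, the distributions
$P_W(\cdot|\calA)$ are at least $1/14$ apart in $\ell_1$. If
$KL(P_W\|E)<\varepsilon$, then the chain rule and Pinsker's inequality give
\[
\|P_W(\cdot|\calA)-E(\cdot|\calA)\|_1\leq\sqrt{16\varepsilon/\lambda}<1/28,
\]
which can hold for only one $W$.

We next bound the information in one sample. Extending the sample to $n$
complete rounds can only increase it. Let $P_*$ be the process that behaves like
our generator, except that the first $b$ register outcomes of each visit are
fresh uniform bits. It does not depend on $W$. Condition on the positions of the
switch and apply the chain rule to the divergence from $P_*$. A visit
contributes at most the expectation of
$\sum_uq_u\log(dq_u)\leq\log(d\sum_uq_u^2)$, where $q$ is the standard basis
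distribution of the register when the visit begins. (A visit shorter than $b$
rounds reveals only a marginal of $q$.) This contribution is always at most
$\log d$. If the visit directly follows $t_0$ or more off rounds, it is at most
$\log3$, by Claim~\ref{mixing} and Jensen's inequality.

The expected number of visits is at most $pn=\lambda$. The expected number of
off runs, counting the possibly empty initial one, is at most $1+\lambda\leq2$.
Each leads to a visit after fewer than $t_0$ rounds with probability at most
$pt_0$. The divergence from $P_*$ is thus at most
$\lambda\log3+2pt_0\log d\leq3\lambda$.

For uniform $W\in\calW$, it follows that $m$ samples have mutual information at
most $3\lambda m$ with $W$. Fano's inequality gives
$3\lambda m\geq\frac23\log|\calW|-\log2$, and Claim~\ref{packing} finishes the
proof.
\end{proofof}

\section{Proof of computational hardness}\label{hardness-proof}
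Let $s,N$ be as in Theorem~\ref{reduction}, and set
\[
\ell=100s\lceil\log_2N\rceil,\qquad\kappa=\ell^{-10s},\qquad
\tau=\frac1{16\ell^3\sqrt N},\qquad\theta=\arctan\tau,\qquad\zeta=e^{2\pi i/N}.
\]
Since $\log_2\ell\leq7+2\lceil\log_2N\rceil$ and $N\geq8$, we have
\begin{equation}\label{small}
2^{-\ell}\leq\min(\kappa,N^{-s})/100 .
\end{equation}
We define a generator for each {\em secret} $j=(j_1,\ldots,j_s)\in[N]^s$ and
each $\rho\in[0,1]$.

\paragraph{Construction:}
The {\em ladder} has basis $\ket0,\ldots,\ket s$. For $r\in[s]$, {\em edge $r$}
joins levels $r-1$ and $r$. Let $B_t$ be the permutation matrix that exchanges
the ends of each edge $r\equiv t\pmod2$ and fixes any remaining levels. Define
\[
D\ket r=\zeta^{-(j_{r+1}+\cdots+j_s)}\ket r,\qquad
V_t(x)=e^{i\pi/4}(\cos\theta\,I+ix\sin\theta\,B_t)D^{-1}\quad(x=\pm1).
\]
Each $B_t$ is a Hermitian involution, so $V_t(x)$ is unitary. It depends on $t$
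only modulo $2$. For a word $x\in\{\pm1\}^T$ of even length, put
\[
f_j(x)=\re\,\bra sV_T(x_T)\cdots V_1(x_1)\ket0\in[-1,1].
\]

\paragraph{Measurements and start state:}
Besides the ladder there are four qubits: a switch of rate $1/N$, a {\em coin},
a {\em key} and a {\em control}. The first three start in $\ket0$. As in the
Hadamard test, the control and the ladder start in a superposition,
$\cos\alpha\ket0\ket0+\sin\alpha\ket1\ket s$, where $\sin2\alpha=\rho$. Each
round has three steps, the first belonging to the switch. The other two are as
follows.
\begin{itemize}
\item In an off round, for $t=1,2$: apply a Hadamard gate to the coin; if the
control is $0$, apply $V_t(x)$ to the ladder, where $x$ is the $Z$-value of the
coin; then measure $Z$ on the coin.
\item In an on round: measure $Z_{\rm key}X_{\rm control}$, and then measure
$X_{\rm key}$.
\end{itemize}
By Lemma~\ref{clock}, this is a generator with $3\cdot16(s+1)=k$ states. Let
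$P_{j,\rho}$ be the distribution of its first $N/2$ rounds, which make up $n$
symbols.

\paragraph{Correctness:}
For an output $z$, let $x(z)$ be the word of coin outcomes before the first on
round. Let the {\em label} $y(z)$ be the second symbol of that round, or $0$ if
no round is on. Let $P_0$ be the distribution in which the switch symbols have
their true law and all other symbols are independent and uniform.

\begin{claim}\label{once}
$P_{j,\rho}(z)=P_0(z)\bigl(1+\rho\,y(z)f_j(x(z))\bigr)$.
\end{claim}
\begin{proof}
The coin is in a basis state before each Hadamard gate, so every coin outcome is
uniform given the past. At the first on round the key is still $\ket0$, and the
control and ladder are in the state
$\cos\alpha\ket0\otimes V_T(x_T)\cdots V_1(x_1)\ket0+\sin\alpha\ket1\ket s$. The
label therefore has conditional mean $\rho f_j(x)$.

If two observables anticommute, each has mean zero in any eigenvector of the
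other. The two observables of an on round anticommute, and every other operation
commutes with $X_{\rm key}$. So each measurement of one of them after the label
is made on an eigenvector of the other, and is uniform given the past.
\end{proof}

We now expand $f_j$. Let $A_t=D^tB_tD^{-t}$. This matrix moves between levels as
$B_t$ does, with phase $\zeta^{j_rt}$ for going up edge $r$, phase
$\zeta^{-j_rt}$ for going down it, and phase $1$ for staying in place. Since
$\bra sD=\bra s$,
\begin{equation}\label{expand}
f_j(x)=(\cos\theta)^T\sum_L\tau^L\re\Bigl[i^{T/2+L}
\sum_{t_1<\cdots<t_L}x_{t_1}\cdots x_{t_L}\bra sA_{t_L}\cdots A_{t_1}\ket0\Bigr].
\end{equation}
The {\em pattern} $w=(t_l\bmod2)_{l\leq L}$ determines a walk starting from
level $0$. Let $r_l$ be the edge used by its $l$th move, and $\sigma_l=\pm1$ the
direction. For a move that stays in place, set $r_l=1$ and $\sigma_l=0$. Call
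$w$ {\em complete} if the walk ends at level $s$. The matrix element in
(\ref{expand}) is $\prod_l\zeta^{\sigma_lj_{r_l}t_l}$ for a complete pattern and
zero otherwise. A complete pattern goes up every edge, so it has $L\geq s$.

\begin{claim}\label{signal}
$\|P_{j,\rho}-P_0\|_1\geq\rho\kappa$.
\end{claim}
\begin{proof}
By Claim~\ref{once} and $|f_j|\leq1$, the distance is at least
$\rho\,\bE_{P_0}[y^2f_j^2]$. For each $N/4\leq v<N/2$, the first on round is
round $v+1$ with probability at least $1/(2N)$, and then $x$ is uniform of
length $T=2v$.

There are at least $\binom{N/4}s\geq(N/4s)^s$ tuples $t_1<\cdots<t_s\leq N/2$
with $t_r\equiv r\pmod2$, and their pattern is complete. The coefficient of such
a tuple in (\ref{expand}) is $(\cos\theta)^T\tau^s\re(i^vu)$, where $|u|=1$ and
$u$ does not depend on $v$. We have $(\cos\theta)^{2T}\geq e^{-N\tau^2}\geq1/2$
and $(\re(i^vu))^2+(\re(i^{v+1}u))^2=1$. Grouping the values of $v$ into $N/8$
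consecutive pairs and using Parseval's identity,
\[
\bE_{P_0}[y^2f_j^2]\geq\frac1{2N}\cdot\frac N8\cdot\frac12
\Bigl(\frac{N\tau^2}{4s}\Bigr)^s=\frac{(1024s\ell^6)^{-s}}{32}\geq\kappa .
\]
\end{proof}

\paragraph{Simulating the generator from parity examples:}
A {\em $(j,\rho)$-example} is a uniform array $a\in\{\pm1\}^{s\times N}$ together
with a sign $y$ such that $\bE[y|a]=\rho\prod_ra_{r,j_r}$. The central step of
the reduction turns one such example into one sample of the generator.

\begin{lemma}\label{simulate}
There is a randomized map $\calK$, depending only on $s$ and $N$, that takes a
$(j,\rho)$-example to a string whose law is within $\rho2^{-\ell}$ of
$P_{j,\rho}$ in $\ell_1$. It can be implemented with additional $\ell_1$ error
$\beta$ in time $\poly(N,\log(1/\beta))$.
\end{lemma}

To prove this, we write the terms of degree at most $\ell$ in (\ref{expand}) as
an average of products, in which each edge has a linear factor on variables of
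its own. The next claim combines two classical tools for this purpose:
decoupling by a random partition (see~\cite{dg99}) and the logarithmic bound for
triangular truncation~\cite{kp70}.

\begin{claim}\label{decouple}
Let $T\leq N$, $1\leq L\leq\ell$, $w\in\{0,1\}^L$ and $c\in\{0,\ldots,s\}^L$. One
can efficiently sample a partition $[T]=I_0\cup\cdots\cup I_s$ and functions
$\varphi_l:[T]\to\bbC$, with $|\varphi_l|\leq1$ and $\varphi_l$ supported on
$I_{c_l}$, such that for all $t_1,\ldots,t_L\in[T]$,
\[
\bE\prod_l\varphi_l(t_l)=\ell^{-2L}\,
\mathbf 1[t_1<\cdots<t_L\text{ and the pattern is }w].
\]
\end{claim}
\begin{proof}
Let $\xi=e^{\pi i/N}$ and $\mu_u=\frac1{2N}\sum_{v=1}^N\xi^{-uv}$ for
$-N<u\leq N$. Fourier inversion modulo $2N$ gives
$\mathbf 1[t<t']=\sum_u\mu_u\xi^{u(t'-t)}$ for $t,t'\in[N]$. We have $\mu_0=1/2$
and otherwise $|\mu_u|\leq1/(2|u|)$, so
$\Lambda=\sum_u|\mu_u|\leq2+\log N\leq\ell$.

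Draw $u_1,\ldots,u_{L-1}$ independently with probabilities $|\mu_u|/\Lambda$,
and set $u_0=u_L=0$. Independently assign each $t\in[T]$ to a uniformly random
part. Let
\[
\varphi_l(t)=\xi^{(u_{l-1}-u_l)t}\,\mathbf 1[t\in I_{c_l},\ t\equiv w_l\ (\mathrm{mod}\ 2)],
\]
and then multiply $\varphi_1$ by
$\ell^{-2L}(s+1)^L\Lambda^{L-1}\prod_{l=1}^{L-1}\mu_{u_l}/|\mu_{u_l}|$, which has
modulus at most $1$. Averaging over the $u_l$ produces the indicator of
$t_1<\cdots<t_L$ and cancels $\Lambda^{L-1}$. Increasing times are distinct, so
they lie in their prescribed parts with probability $(s+1)^{-L}$.
\end{proof}

\begin{proofof}{Lemma~\ref{simulate}}
The map draws $z\sim P_0$. If $z$ has a label, the map replaces $x(z)$ by a word
$x$ of the same length $T$, and the label by a sign $y'$. By Claim~\ref{once} it
suffices, for each even $T<N$, to make $x$ uniform and to ensure that
\begin{equation}\label{goal}
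\bE_x\bigl|\bE[y'|x]-\rho f_j(x)\bigr|\leq\rho2^{-\ell}.
\end{equation}

{\em A random product.} Draw a pattern $w$, giving each pattern of each length
$L\geq1$ probability $4^{-L}$. If $L>\ell$ or $w$ is not complete, set
$\gamma=0$ and output independent uniform $x,y'$. Otherwise, for each $r\in[s]$
let $l(r)$ be the first move up edge $r$, and set $c_{l(r)}=r$. Set $c_l=0$ for
all other moves. Apply Claim~\ref{decouple}, draw uniform bits
$e_1,\ldots,e_L\in\{0,1\}$, and define real $N\times T$ matrices and a scalar by
\[
F_l(u,t)=\frac{\re\bigl(i^{-e_l}\varphi_l(t)\zeta^{\sigma_lut}\bigr)}{\sqrt N},
\qquad
\gamma=\Bigl(\frac\pi2\Bigr)^{s/2}2^{-L}(\cos\theta)^T
\re\bigl(i^{T/2+L+\sum_le_l}\bigr).
\]
Write $\omega$ for all these random choices; none of them involves $j$.

Since $L\geq s$, we have $|\gamma|\leq1$. Each $F_l$ has rows of length at most
$1$ and vanishes outside the columns $I_{c_l}$. The matrix
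$(\zeta^{ut}/\sqrt N)_{u\in[N],t\in[T]}$ has orthonormal columns. Neither
multiplying columns by numbers of modulus at most $1$ nor taking real parts
increases the operator norm, so $\|F_{l(r)}\|\leq1$.

Every complex number $v$ equals $2\,\bE_e[i^e\re(i^{-e}v)]$ for a uniform bit
$e$. Together with Claim~\ref{decouple}, this shows that the part of the inner
sum in (\ref{expand}) with a given complete pattern $w$ of length $L\leq\ell$ is
\[
(2\ell^3\sqrt N)^L\,
\bE\Bigl[i^{\sum_le_l}\prod_l\frac{(F_lx)_{j_{r_l}}}\ell\Bigm|w\Bigr].
\]
Let $\tilde f_j$ consist of the terms of (\ref{expand}) with $L\leq\ell$. As
$2\ell^3\sqrt N\tau=1/8$, we obtain
\begin{equation}\label{product}
\tilde f_j(x)=\bE_\omega\Bigl[\gamma\Bigl(\frac2\pi\Bigr)^{s/2}
\prod_l\frac{(F_lx)_{j_{r_l}}}\ell\Bigr].
\end{equation}

{\em Using the example.} We convert the signs $a_{r,u}$ to Gaussians so that
they can be rotated, a device familiar from average-case reductions
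(see~\cite{bb20}). Let $\clip(v)$ be the point of $[-1,1]$ nearest to $v$.
\begin{enumerate}
\item Draw $x_t$ uniformly for $t\in I_0$. For $r\in[s]$ and $u\in[N]$ compute
\[
b_{r,u}=\prod_{l:\ c_l=0,\ r_l=r}\clip\bigl((F_lx)_u/\ell\bigr),
\]
which involves only these coordinates of $x$.
\item Independently for each $r,u$, draw $g_{r,u}$ with density
$1+a_{r,u}b_{r,u}\clip(g/\ell)$ relative to the standard Gaussian. To do so,
draw a standard Gaussian $g$, keep it with probability half of this expression,
and negate it otherwise.
\item For each $r$, let $G_r$ be the submatrix of $F_{l(r)}$ on the columns
$I_r$. With a fresh standard Gaussian vector $g'_r$, set
\[
h_r=G_r^\top g_r+(I-G_r^\top G_r)^{1/2}g'_r,\qquad x_{I_r}=\sign(h_r).
\]
\item Let $y'$ be $y$ times a fresh random sign of mean $\gamma$.
\end{enumerate}

{\em Analysis.} Condition on $\omega$ and $x_{I_0}$. Because $a$ is uniform, the
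$g_{r,u}$ are independent standard Gaussians. The $h_r$ are then independent
standard Gaussian vectors. Hence $x$ is uniform and independent of $\omega$.

By Bayes' rule, once we also condition on $g$, the $a_{r,u}$ are independent
with means $b_{r,u}\clip(g_{r,u}/\ell)$. Step~3 reveals nothing further about
$(a,y)$. Put $Z_{l(r)}=g_{r,j_r}/\ell$, and put $Z_l=(F_lx)_{j_{r_l}}/\ell$ when
$c_l=0$. Then
\begin{equation}\label{posterior}
\bE[y'\mid\omega,g,x]=\rho\gamma\prod_l\clip(Z_l).
\end{equation}
Gaussian conditioning gives $\bE[g_r|h_r]=G_rh_r$, and therefore
$\bE[g_r|x_{I_r}]=\sqrt{2/\pi}\,F_{l(r)}x$. Given $\omega$, the pairs
$(g_r,x_{I_r})$ are independent of one another and of $x_{I_0}$. So
(\ref{product}) says exactly that
\begin{equation}\label{unclipped}
\bE\Bigl[\gamma\prod_lZ_l\Bigm|x\Bigr]=\tilde f_j(x).
\end{equation}

It remains to bound the effects of clipping and truncation. Since $L\leq\ell$,
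\[
\Bigl|\prod_lZ_l-\prod_l\clip(Z_l)\Bigr|
\leq\sum_l|Z_l|^L\mathbf 1[|Z_l|>1]\leq\sum_le^{\ell(|Z_l|-1)}.
\]
Given $\omega$, each $\ell Z_l$ is either a standard Gaussian or a sum of
independent signs whose coefficient vector has length at most $1$. Thus
$\bE e^{\ell|Z_l|}\leq2\sqrt e<4$, and the last display has expectation at most
$4\ell e^{-\ell}$. Each coefficient of degree $L$ in (\ref{expand}) has modulus
at most $\tau^L$, so Parseval's identity gives
\[
\bE(f_j-\tilde f_j)^2\leq\sum_{L>\ell}(N\tau^2)^L\leq256^{-\ell}.
\]
By (\ref{posterior}) and (\ref{unclipped}), the left side of (\ref{goal}) is at
most $\rho(4\ell e^{-\ell}+16^{-\ell})\leq\rho2^{-\ell}$.

Finally, $\calK$ uses $\poly(N)$ Gaussian draws and numerical operations,
including square roots of positive semidefinite matrices. Its discrete decisions
are biased coin flips and signs of standard Gaussians. An absolute error
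$\beta'$ changes such a decision with probability $O(\beta')$, so
$\poly(N,\log(1/\beta))$ bits of precision suffice.
\end{proofof}

\paragraph{Recovering the parity from an evaluator:}
Let $\bar z$ be $z$ with its label negated, or $z$ itself if it has no label.
For a function $E$ write $\bar E(z)=E(\bar z)$, and let
$\phi_E=\sign(E-\bar E)$, where $\sign(0)=0$.

\begin{claim}\label{test}
For every $E$ we have $\bE_{P_0}\phi_E=0$. If $E$ is a distribution, then
$\bE_{P_{j,\rho}}\phi_E\geq\rho\kappa-2\|P_{j,\rho}-E\|_1$.
\end{claim}
\begin{proof}
The map $z\mapsto\bar z$ preserves $P_0$ and negates $\phi_E$, which gives the
first statement. For $P=P_{j,\rho}$,
\[
\bE_P\phi_E\geq\bE_E\phi_E-\|P-E\|_1=\tfrac12\|E-\bar E\|_1-\|P-E\|_1
\geq\tfrac12\|P-\bar P\|_1-2\|P-E\|_1 .
\]
Since $P-\bar P=2(P-P_0)$, Claim~\ref{signal} completes the proof.
\end{proof}

\begin{proofof}{Theorem~\ref{reduction}}
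If $t\geq N^s$, exhaustive search meets the bound, so assume $t<N^s$. Note that
$\varepsilon=(\rho\kappa)^2/32$. Implement $\calK$ with error
$\beta=\rho2^{-\ell}$. Let $S$ be the unknown set and let
$\rho'=1-2\eta\geq\rho$. A {\em trial} for an index $v\in[N]$ proceeds as
follows.
\begin{enumerate}
\item Choose a uniformly random map $R:[N]\to[s]$.
\item Convert each noisy example used in the trial to a string. First replace
its $v$th coordinate by a fresh sign. Then put its $u$th coordinate at position
$(R(u),u)$ of an $s\times N$ array, for each $u$, and fill the other positions
with fresh signs. Keep the label, and apply $\calK$.
\item Run the learner on such strings for $t$ steps, and reject if it outputs no
circuit. Otherwise, for its circuit $E$, estimate the mean of $\phi_E$ on fresh
strings to within $\rho\kappa/8$. Accept if the estimate exceeds $\rho\kappa/4$.
\end{enumerate}
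We run $O(e^s\log N)$ trials for each $v$, and output the set of indices for
which no trial accepts. By Hoeffding's inequality,
$O((\rho\kappa)^{-2}(s+\log N))$ fresh strings per trial make all the estimates
accurate with probability $9/10$.

If $v\in S$, the label is uniform and independent of the array. By
Lemma~\ref{simulate} with correlation $0$, the strings have law within $\beta$
of $P_0$. By Claim~\ref{test} and (\ref{small}), the mean of $\phi_E$ is at most
$\rho\kappa/100$, so no trial with an accurate estimate accepts.

If $v\notin S$, then $R$ is injective on $S$ with probability
$s!/s^s\geq e^{-s}$. In that case the inputs to $\calK$ are
$(j,\rho')$-examples, where $j_r$ is the element of $S$ that $R$ sends to $r$.
Each string then has law within $2\rho'2^{-\ell}$ of $P_{j,\rho'}$. The learner
reads fewer than $N^s$ strings, so by (\ref{small}) it achieves
$KL(P_{j,\rho'}\|E)<\varepsilon$ with probability at least $2/3-1/100$.
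Pinsker's inequality then gives $\|P_{j,\rho'}-E\|_1\leq\rho\kappa/4$. By
Claim~\ref{test}, the mean of $\phi_E$ on our strings is at least
\[
\rho'\kappa-\rho\kappa/2-\rho'\kappa/50\geq0.48\rho\kappa,
\]
so an accurate estimate leads to acceptance. With probability $9/10$, such a
trial occurs for every $v\notin S$.

The output is therefore $S$ with probability at least $4/5$. Each trial runs the
learner once, and evaluating its circuit takes time $t\cdot\poly(N)$. The total
time is $t\cdot(N/\rho)^{O(1)}e^s\kappa^{-2}$, as claimed.
\end{proofof}

\begin{proofof}{Theorem~\ref{comp-hard}}
Fix $s$ and $\eta$, and pad $N$ to a multiple of $8$ with irrelevant variables.
In Theorem~\ref{reduction}, $k$ is then constant and $1/\varepsilon$ is
polylogarithmic in $N$. Either kind of learner in (a) applies to these
parameters for all large $N$, and runs in time $O(N^{C+1})$ with $C$ independent
of $s$. It would learn $s$-parities in time $O(N^{C+C_0})$ for an absolute
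constant $C_0$ and every $s$, contrary to Conjecture~\ref{sparse}. For (b), the
same argument with $s=\lfloor k/48\rfloor-1$ shows that a running time $O(n^C)$
forces $C+C_0>cs$.

For (c) we follow the Fourier argument of Blum et al.~\cite{bfjkmr94}. Given a
query $\phi$, let $\Phi(a,y)=\bE\,\phi(\calK(a,y))\in[-1,1]$. Let $\hat\Phi(j)$
be its correlation with $y\prod_ra_{r,j_r}$ under uniform $(a,y)$.
Lemma~\ref{simulate}, applied with $\rho=1$ and with $\rho=0$, gives
\[
\bigl|\bE_{P_{j,1}}\phi-\bE_{P_0}\phi-\hat\Phi(j)\bigr|\leq2^{-\ell}.
\]
Bessel's inequality gives $\sum_j\hat\Phi(j)^2\leq1$. So for any
$\nu\geq2^{1-\ell}$, at most $4/\nu^2$ secrets have
$|\bE_{P_{j,1}}\phi-\bE_{P_0}\phi|\geq\nu$.

Fix the random bits of a learner that makes $q$ queries, and answer each query
by its mean under $P_0$. These answers are valid at tolerance $N^{-s/4}$ for all
but $4qN^{s/2}$ secrets. If the resulting evaluator $E$ succeeds for a secret
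$j$, then Claim~\ref{test} and Pinsker's inequality give
$\bE_{P_{j,1}}\phi_E-\bE_{P_0}\phi_E\geq\kappa/2$. This holds for at most
$16/\kappa^2$ secrets. Now let the oracle give the mean under $P_0$ whenever
that answer is valid. Averaging over the learner's random bits and a uniform
secret, success probability $2/3$ requires
\[
\tfrac23N^s\leq4qN^{s/2}+16\kappa^{-2}.
\]
For fixed $s$ the last term is polylogarithmic in $N$, so $q\geq N^{s/2}/7$ for
large $N$.
\end{proofof}
\end{document}
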